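# Private Alignment From a Single Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Aligning With Human Values Without Revealing Human Judgements* shows that linear rewards can be learned from human rankings under $(\epsilon,\delta)$-differential privacy, with a policy guarantee that essentially matches the non-private one. Its proof imports the privacy theory of objective perturbation and earlier error bounds for maximum likelihood. We give a short proof that needs neither. We multiply the ridge-regularized maximum likelihood estimate by the square root of the regularized data covariance. This product has small sensitivity on every dataset, so it can be released together with the covariance in one use of the Gaussian mechanism. The same two elementary inequalities give both privacy and accuracy, and one argument covers pairwise comparisons, $K$-wise rankings and trajectory comparisons.

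## 1 Introduction

Language models are commonly aligned by reinforcement learning from human feedback (RLHF). People rank responses to prompts, a reward is fitted to the rankings, and a policy is optimized against that reward. Both prompts and rankings can disclose personal information. Differential privacy (Dwork and Roth, 2014) limits what the trained model reveals about any one of these records.

For rewards that are linear in $d$ features, Zhu et al. (2023) showed that a pessimistic policy learned from $n$ rankings has suboptimality of order $\sqrt{d/n}$, times a coverage factor. The paper named above, cited here as [AHV], obtains this rate privately, up to an additive term.

The proof in [AHV] rests on two outside results. Privacy comes from the objective perturbation theorem of Kifer et al. (2012) and its extensions. That theorem requires a change of variables from noise to minimizer, a comparison of Jacobian determinants under a rank condition, and a limiting argument for the constraint set. Accuracy comes from the estimation theorems of Zhu et al., which are transferred to the private estimate through a chain of intermediate minimizers.

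The main theorem of [AHV] (Theorems 1.1–1.4 there) asserts that a private and accurate learner exists. We prove it with a different reward estimator, chosen so that privacy reduces to a sensitivity calculation. The policy optimization step is unchanged. The proof uses no Jacobians, rank conditions, composition theorems or private optimizers. Beyond elementary probability and calculus, it quotes only Hoeffding's lemma and the standard bound on the norm of a Gaussian matrix.

### 1.1 Our Results

Let $\theta^*$ be the true reward parameter and $\Sigma_{\mathcal D}$ the covariance of the feature differences in the dataset $\mathcal D$.

**RLHF for Contextual Bandits.** Here each record ranks $K\ge2$ responses to one prompt.

**Theorem 1.1.** *(Informal) Adding Gaussian noise once to a $d\times(d+1)$ matrix computed from $\mathcal D$ yields an $(\epsilon,\delta)$-differentially private pair $(\widetilde\theta,\widetilde\Sigma)$ close to $(\theta^*,\Sigma_{\mathcal D})$.*

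**Theorem 1.2.** *(Informal) Up to the coverage factor, the pessimistic policy computed from this pair has suboptimality*
$$O\left(\sqrt{\frac dn}+\frac{(d\log(1/\delta))^{1/4}}{\sqrt{\epsilon n}}\right).$$

**RLHF for general MDPs.** Here each record compares two trajectories.

**Theorem 1.3.** *(Informal) Both conclusions hold for trajectory comparisons in a finite-horizon MDP.*

To see the idea, take $\lambda\asymp\sqrt{d\log(1/\delta)}/(\epsilon n)$, so that the permitted cost of privacy is $\sqrt\lambda$. Put $M=\Sigma_{\mathcal D}+\lambda I$. Changing one record can move the ridge estimate $\hat\theta$ by order $1/(n\lambda)$ in Euclidean norm, which is too much to hide with spherical noise. In the norm defined by $M$, it moves by only $O(1/(n\sqrt\lambda))$.

That norm depends on the private data, but $M^{1/2}$ also moves by only $O(1/(n\sqrt\lambda))$. Hence $M^{1/2}\hat\theta$ has *Euclidean* sensitivity $O(1/(n\sqrt\lambda))$. The Gaussian noise that hides such a change has length $O(\sqrt\lambda)$, as required.

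## 2 Preliminaries

**Notation.** For $M\succeq0$, let $\|w\|_M=\sqrt{w^\top Mw}$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Matrix square roots are positive semidefinite. The matrix $[Y\mid u]$ is $Y$ with the column $u$ appended.

**Reinforcement learning.** Consider an MDP with horizon $H$, whose initial distribution and transitions are available to the policy optimizer, as in [AHV]. A contextual bandit is the case $H=1$.

**Assumption 2.1.** Rewards have the form $\langle\theta^*,\phi(s,a)\rangle$, where $\phi$ is known, $\|\phi(s,a)\|_2\le L$, and $\theta^*\in\Theta_B=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$.

For a policy $\pi$, let $\mu(\pi)=\mathbb E_\pi\sum_{h=1}^H\phi(s_h,a_h)$. If $\pi^*$ is optimal, then
$$\mathrm{SubOpt}(\pi)=\langle\theta^*,\mu(\pi^*)-\mu(\pi)\rangle.$$
Following [AHV], we take maxima over policies to be attained.

**Reinforcement learning from human feedback.** A record $z=(x_1,\dots,x_K,\sigma)$ consists of $K$ feature vectors of norm at most $R$ and a ranking $\sigma$ of them. For bandits, $x_k=\phi(s,a_k)$ and $R=L$. The Plackett–Luce model gives $\sigma$ probability $e^{-\ell_z(\theta^*)}$, where
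$$\ell_z(\theta)=\sum_{j=1}^{K-1}\log\sum_{k=j}^K\exp\langle\theta,x_{\sigma(k)}-x_{\sigma(j)}\rangle.$$
With $m=\binom K2$, define
$$\Sigma_z=\frac1m\sum_{j<k}(x_j-x_k)(x_j-x_k)^\top.$$
For $\mathcal D=(z_1,\dots,z_n)$, let $\ell_{\mathcal D}$ and $\Sigma_{\mathcal D}$ be the averages of $\ell_{z_i}$ and $\Sigma_{z_i}$. In accuracy statements, the feature vectors are fixed and arbitrary, and the rankings are drawn independently from the model. Privacy statements make no assumption on the rankings.

### 2.1 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by replacing a whole record. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. For $n\geq2$, this includes the range $\epsilon\le1$, $\delta\le n^{-2}$ used in [AHV].

**Definition 2.2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(\mathcal D)\in\mathcal O]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal D')\in\mathcal O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all measurable $\mathcal O$.

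Any function of a private output is again private. We recall the Gaussian mechanism and its usual proof.

**Fact 2.3.** *Suppose $\|T(\mathcal D)-T(\mathcal D')\|_F\le\Delta$ for all neighbors. Adding independent $\mathcal N(0,\nu^2)$ noise to the entries of $T(\mathcal D)$, with $\nu=2\Delta\sqrt{\log(1/\delta)}/\epsilon$, is $(\epsilon,\delta)$-differentially private.*

*Proof.* Let $a=\|T(\mathcal D)-T(\mathcal D')\|_F/\nu$. Under $\mathcal D$, the log ratio of the two output densities has law $\mathcal N(a^2/2,a^2)$. Except with probability $\delta$, it is at most $a^2/2+a\sqrt{2\log(1/\delta)}\le\epsilon^2/(8\log2)+\epsilon/\sqrt2<\epsilon$. ∎

## 3 Related Work

**Learning from Rankings:** The non-private theory is due to Zhu et al. (2023). We follow their use of curvature relative to $\Sigma_{\mathcal D}$ and their pessimism argument, and reprove what we need of both. Apart from [AHV], the closest private result is that of Chowdhury et al. (2024). They also use objective perturbation, first for label privacy and then, in their Appendix E, for whole records. Cho and Sun (2026) protect whole records for a KL-regularized objective, using the noisy stochastic gradient method of Bassily et al. (2014).

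**Private Convex Optimization:** To handle $K$-wise rankings, [AHV] appeals to extensions of objective perturbation to Hessians of higher rank (Iyengar et al., 2019; Bassily et al., 2019). These arguments are delicate. Redberg et al. (2023) identify an overlooked dependence between noise and minimizer in earlier proofs, and repair it for generalized linear losses. Our stability step is instead the elementary one behind output perturbation (Chaudhuri et al., 2011), carried out in the data-dependent norm.

**Privacy in Regression and Bandits:** Adding noise to a covariance matrix is standard (Dwork et al., 2014), as is absorbing that noise in a ridge term (Shariff and Sheffet, 2018; Wang, 2018). For least squares, one more noisy vector completes the sufficient statistics. Logistic losses lack such a summary, which leads Sarmasarkar (2026) to use a private iterative optimizer. Other ways to adapt to the design are to learn a normalizing matrix before running a private regression (Chen et al., 2025), or to use noise with a stabilized data-dependent covariance (Brown et al., 2024).

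The square root inequality below is due to van Hemmen and Ando (1980), and the Gaussian averaging in Lemma A.4 is the device used by Hsu et al. (2012). Our contribution is the choice of $M^{1/2}\hat\theta$ as the released vector, and the proof that results. We do not know of an earlier use of this release.

## 4 Private RLHF for Contextual Bandits

Fix a failure probability $\eta\in(0,1/2]$, and set
$$\gamma=\tfrac14e^{-4RB},\qquad \kappa=\frac{4mR}{\gamma}+8R^2(1+B),\qquad p=d+\log\frac2\eta.$$
The noise level $\nu$, ridge parameter $\lambda$ and confidence radius $F$ satisfy
$$\nu=\frac{2\kappa\sqrt{\log(1/\delta)}}{\epsilon n},\qquad \lambda\ge6\nu\sqrt p,\qquad F=\frac{2m}\gamma\sqrt{\frac pn}+\frac{3B+1}2\sqrt\lambda.\tag{1}$$
Any such $\lambda$ may be used, provided it is chosen independently of the data.

### 4.1 Pairwise Comparisons

The Bradley–Terry–Luce model is the case $K=2$, $m=1$, $R=L$.

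---

**Algorithm 1** Private reward and covariance

1. Let $\hat\theta$ minimize $f_{\mathcal D}(\theta)=\ell_{\mathcal D}(\theta)+\frac{\gamma\lambda}2\|\theta\|_2^2$ over $\Theta_B$.
2. Set $u_{\mathcal D}=\sqrt\lambda\,(\Sigma_{\mathcal D}+\lambda I)^{1/2}\hat\theta$.
3. Set $[Y\mid\widetilde u]=[\Sigma_{\mathcal D}\mid u_{\mathcal D}]+\nu G$, where $G$ has independent $\mathcal N(0,1)$ entries.
4. Set $\widetilde\Sigma=(Y+Y^\top)/2$. If $\widetilde\Sigma+\lambda I$ is not positive definite, reset $\widetilde\Sigma=0$.
5. **Return** $\widetilde\Sigma$ and $\widetilde\theta=\lambda^{-1/2}(\widetilde\Sigma+\lambda I)^{-1/2}\widetilde u$.

---

**Theorem 4.1.** *The output $(\widetilde\theta,\widetilde\Sigma)$ of Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

Section A.3 gives the proof, and Remark A.5 allows inexact minimization in step 1. The policy step is that of Zhu et al. and [AHV]. It sees the data only through $(\widetilde\theta,\widetilde\Sigma)$, so its output is private too.

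---

**Algorithm 2** Pessimistic policy, for a fixed reference vector $v\in\mathbb R^d$

1. Set $\mathcal C=\{\theta\in\Theta_B:\|\theta-\widetilde\theta\|_{\widetilde\Sigma+\lambda I}\le F\}$. If this is empty, use $\mathcal C=\Theta_B$.
2. **Return** a policy $\hat\pi$ maximizing $\hat J(\pi)=\min_{\theta\in\mathcal C}\langle\theta,\mu(\pi)-v\rangle$.

---

**Theorem 4.2.** *With probability at least $1-\eta$,*
$$\|\widetilde\Sigma-\Sigma_{\mathcal D}\|_{\rm op}\le\lambda/2,\qquad\|\widetilde\theta-\theta^*\|_{\widetilde\Sigma+\lambda I}\le F,\tag{2}$$
*and*
$$\mathrm{SubOpt}(\hat\pi)\le2\sqrt2\,F\,\big\|(\Sigma_{\mathcal D}+\lambda I)^{-1/2}(\mu(\pi^*)-v)\big\|_2.\tag{3}$$

Sections A.4 and A.5 give the proof. The coverage factor in (3) involves the true covariance, which may be singular.

Since $p\le4d\log(1/\eta)$, we may take $\lambda=24\kappa\sqrt{d\log(1/\eta)\log(1/\delta)}/(\epsilon n)$. Up to its constant, this is the choice in [AHV]. It gives
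$$F=O\left(\sqrt{\frac{d+\log(1/\eta)}n}+\frac{(d\log(1/\eta)\log(1/\delta))^{1/4}}{\sqrt{\epsilon n}}\right),\tag{4}$$
with a constant depending only on $L$ and $B$. Thus $F=\widetilde O(\sqrt{d/n})$ for constant $\epsilon$ and inverse polynomial $\delta$.

The statements printed in [AHV] omit the first $\log(1/\eta)$ in (4) and have exponent $-1$ in (3). Their proof produces the forms given here. Appendix B recovers the printed forms under mild restrictions and shows that they cannot hold in general.

### 4.2 $K$-wise Comparisons

The algorithms need no modification for longer rankings.

**Theorem 4.3.** *Theorems 4.1 and 4.2 hold for every $K\ge2$, with $m=\binom K2$ and $R=L$. The constant in (4) depends only on $K$, $L$ and $B$.*

Appendix A treats all $K$ at once.

## 5 Private RLHF for General MDPs

Represent a trajectory $\tau=(s_h,a_h)_{h=1}^H$ by $x(\tau)=\sum_h\phi(s_h,a_h)$. Its total reward is $\langle\theta^*,x(\tau)\rangle$, and $\|x(\tau)\|_2\le HL$. A Bradley–Terry–Luce comparison of two trajectories is therefore a record with $K=2$ and $R=HL$. The covariance becomes
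$$\Sigma_{\mathcal D}=\frac1n\sum_{i=1}^n\big(x(\tau_1^i)-x(\tau_0^i)\big)\big(x(\tau_1^i)-x(\tau_0^i)\big)^\top,$$
which is the matrix analyzed in Appendix C of [AHV].

**Theorem 5.1.** *Theorems 4.1 and 4.2 hold for trajectory comparisons, with $m=1$ and $R=HL$. The constant in (4) depends only on $H$, $L$ and $B$.*

This too is a case of the proof in Appendix A. The vector $\mu(\pi^*)$ is $H$ times the mean feature under the normalized occupancy measure of $\pi^*$. Replacing $v$ by $Hv$ therefore puts (3) in the occupancy form used in [AHV].

## 6 Conclusion and Open Problems

Private RLHF with linear rewards requires only one non-private fit and one Gaussian perturbation. The argument uses little about rankings beyond a bounded, centered score and curvature relative to a covariance matrix of low sensitivity.

As in [AHV], the constants grow exponentially with $RB$. It would be interesting to know whether using the Hessian at $\hat\theta$ in place of $M$ reduces this dependence while keeping a global sensitivity bound.

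## References

[AHV] *Aligning With Human Values Without Revealing Human Judgements.* Manuscript.

R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.

R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409, 2024.

K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR 12, 2011.

F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.

Y. H. Cho, W. W. Sun. Privacy-preserving reinforcement learning from human feedback via decoupled reward modeling. arXiv:2603.22563, 2026.

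S. R. Chowdhury, X. Zhou, N. Natarajan. Differentially private reward estimation with preference feedback. AISTATS, 2024. arXiv:2310.19733.

K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC, 2014.

J. L. van Hemmen, T. Ando. An inequality for trace ideals. Comm. Math. Phys. 76, 1980.

D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab. 17, 2012.

R. Iyengar, J. Near, D. Song, O. Thakkar, A. Thakurta, L. Wang. Towards practical differentially private convex optimization. IEEE S&P, 2019.

D. Kifer, A. Smith, A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.

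R. Redberg, A. Koskela, Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. NeurIPS, 2023.

S. Sarmasarkar. Shuffle and joint differential privacy for generalized linear contextual bandits. arXiv:2602.00417, 2026.

R. Shariff, O. Sheffet. Differentially private contextual linear bandits. NeurIPS, 2018.

Y.-X. Wang. Revisiting differentially private linear regression: optimal and adaptive prediction & estimation in unbounded domain. UAI, 2018.

B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. ICML, 2023.

## A Proofs for Contextual Bandits and General MDPs

We prove Theorems 4.1 and 4.2 for arbitrary $K$, $R$ and $H$, which also proves Theorems 4.3 and 5.1. Write $M=\Sigma_{\mathcal D}+\lambda I$ and $\widetilde M=\widetilde\Sigma+\lambda I$. We quote two facts.

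* **Hoeffding's lemma.** If $\mathbb EX=0$ and $|X|\le c$, then $\mathbb Ee^X\le e^{c^2/2}$.
* **Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). An $a\times b$ matrix $G$ of independent standard Gaussians satisfies $\mathbb P[\|G\|_{\rm op}>\sqrt a+\sqrt b+t]\le e^{-t^2/2}$ for $t\ge0$.

### A.1 Basic Properties of the Loss and Covariance

Feature differences have norm at most $2R$, so $\|\Sigma_z\|_{\rm op}\le\|\Sigma_z\|_F\le4R^2$.

**Lemma A.1.** *For every record $z$, every $\theta\in\Theta_B$ and every $w\in\mathbb R^d$,*
$$|\langle\nabla\ell_z(\theta),w\rangle|\le m\|w\|_{\Sigma_z}\le2mR\|w\|_2,\qquad\nabla^2\ell_z(\theta)\succeq\gamma\Sigma_z.$$

*Proof.* Relabel so that $\sigma$ is the identity. For $k\ge j$, let $q_{jk}=e^{\langle\theta,x_k\rangle}/\sum_{l\ge j}e^{\langle\theta,x_l\rangle}\in[0,1]$. Then $\nabla\ell_z(\theta)=\sum_{j<k}q_{jk}(x_k-x_j)$. Cauchy–Schwarz over these $m$ terms gives the gradient bound.

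Every summand of $\ell_z$ is convex, and the Hessian of the first is the covariance of $x_k$ under the weights $q_{1k}\ge e^{-2RB}/K$. Therefore
$$\nabla^2\ell_z(\theta)\succeq\sum_{k<l}q_{1k}q_{1l}(x_k-x_l)(x_k-x_l)^\top\succeq\frac m{K^2}e^{-4RB}\,\Sigma_z\succeq\gamma\Sigma_z.\qquad∎$$

### A.2 Two Inequalities

Each of the next two lemmas is used twice: at a neighbor's estimate for privacy, and at $\theta^*$ for accuracy.

**Lemma A.2.** *For every $\theta\in\Theta_B$, we have $\gamma\|\theta-\hat\theta\|_M^2\le\langle\nabla f_{\mathcal D}(\theta),\theta-\hat\theta\rangle$.*

*Proof.* By Lemma A.1, $\nabla^2f_{\mathcal D}\succeq\gamma M$ on $\Theta_B$. Integrating along the segment from $\hat\theta$ to $\theta$ gives
$$\gamma\|\theta-\hat\theta\|_M^2\le\langle\nabla f_{\mathcal D}(\theta)-\nabla f_{\mathcal D}(\hat\theta),\theta-\hat\theta\rangle.$$
Optimality of $\hat\theta$ gives $\langle\nabla f_{\mathcal D}(\hat\theta),\theta-\hat\theta\rangle\ge0$. ∎

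**Lemma A.3.** *For every $\theta\in\Theta_B$ and every symmetric $N\succeq0$,*
$$\|M^{1/2}\hat\theta-N^{1/2}\theta\|_2\le\|\hat\theta-\theta\|_M+\frac B{\sqrt\lambda}\|M-N\|_{\rm op}.$$

*Proof.* Let $X=M^{1/2}-N^{1/2}$. Choose a unit eigenvector $w$ of $X$ whose eigenvalue $t$ satisfies $|t|=\|X\|_{\rm op}$. Since $M-N=M^{1/2}X+XN^{1/2}$,
$$\|M-N\|_{\rm op}\ge|w^\top(M-N)w|=|t|\,\big(w^\top M^{1/2}w+w^\top N^{1/2}w\big)\ge\sqrt\lambda\,\|X\|_{\rm op}.$$
Now write $M^{1/2}\hat\theta-N^{1/2}\theta=M^{1/2}(\hat\theta-\theta)+X\theta$. ∎

### A.3 Privacy

*Proof of Theorem 4.1.* Let $\mathcal D'$ be a neighbor of $\mathcal D$, with minimizer $\hat\theta'$, and put $w=\hat\theta'-\hat\theta$. Optimality of $\hat\theta'$ gives $\langle\nabla f_{\mathcal D'}(\hat\theta'),w\rangle\le0$. The two objectives differ in one record, so Lemmas A.2 and A.1 give
$$\gamma\|w\|_M^2\le\langle\nabla f_{\mathcal D}(\hat\theta')-\nabla f_{\mathcal D'}(\hat\theta'),w\rangle\le\frac{4mR}n\|w\|_2\le\frac{4mR}{n\sqrt\lambda}\|w\|_M.$$
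Also $\|\Sigma_{\mathcal D}-\Sigma_{\mathcal D'}\|_F\le8R^2/n$. Lemma A.3, with $\theta=\hat\theta'$ and $N=\Sigma_{\mathcal D'}+\lambda I$, now yields
$$\|u_{\mathcal D}-u_{\mathcal D'}\|_2\le\frac{4mR}{\gamma n}+\frac{8R^2B}n.$$
Thus $[\Sigma_{\mathcal D}\mid u_{\mathcal D}]$ changes by at most $\kappa/n$ in Frobenius norm. Step 3 is private by Fact 2.3, and steps 4 and 5 use only its output. ∎

### A.4 Approximation Error

Let $g=\nabla\ell_{\mathcal D}(\theta^*)$.

**Lemma A.4.** *With probability at least $1-\eta$, both $\|\nu G\|_{\rm op}\le\lambda/2$ and $\|g\|_{M^{-1}}\le2m\sqrt{p/n}$.*

*Proof.* Except with probability $\eta/2$,
$$\|G\|_{\rm op}\le\sqrt d+\sqrt{d+1}+\sqrt{2\log(2/\eta)}\le3\sqrt p.$$
By (1), this gives the first bound.

The vectors $\nabla\ell_{z_i}(\theta^*)$ are independent. They are centered, as one sees by differentiating $\sum_\sigma e^{-\ell_z(\theta)}=1$. Lemma A.1 and Hoeffding's lemma give, for every $w$,
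$$\mathbb Ee^{\langle w,g\rangle}\le\prod_{i=1}^n\exp\frac{m^2\|w\|_{\Sigma_{z_i}}^2}{2n^2}\le\exp\frac{m^2\|w\|_M^2}{2n}.$$
Hence $\xi=(\sqrt n/m)M^{-1/2}g$ satisfies $\mathbb Ee^{\langle w,\xi\rangle}\le e^{\|w\|_2^2/2}$. For an independent $Z\sim\mathcal N(0,I_d)$,
$$\mathbb Ee^{\|\xi\|_2^2/4}=\mathbb Ee^{\langle Z,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|Z\|_2^2/4}=2^{d/2}.$$
Markov's inequality gives $\mathbb P[\|\xi\|_2^2>4p]\le2^{d/2}e^{-p}\le\eta/2$. ∎

*Proof of (2).* Work on the event of Lemma A.4. Taking a submatrix or a symmetric part cannot increase the operator norm. Since $M\succeq\lambda I$, no reset occurs in step 4, and
$$\|\widetilde\Sigma-\Sigma_{\mathcal D}\|_{\rm op}\le\lambda/2,\qquad\widetilde M\succeq M/2,\qquad\|\widetilde u-u_{\mathcal D}\|_2\le\lambda/2.\tag{5}$$
Lemma A.2 at $\theta^*$, followed by Cauchy–Schwarz, gives
$$\|\hat\theta-\theta^*\|_M\le\frac1\gamma\|g+\gamma\lambda\theta^*\|_{M^{-1}}\le\frac{2m}\gamma\sqrt{\frac pn}+B\sqrt\lambda.$$
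By construction, $\widetilde M^{1/2}\widetilde\theta=M^{1/2}\hat\theta+(\widetilde u-u_{\mathcal D})/\sqrt\lambda$. Apply (5) and Lemma A.3, with $\theta=\theta^*$ and $N=\widetilde M$:
$$\|\widetilde\theta-\theta^*\|_{\widetilde M}\le\|M^{1/2}\hat\theta-\widetilde M^{1/2}\theta^*\|_2+\frac{\sqrt\lambda}2\le\|\hat\theta-\theta^*\|_M+\frac{B+1}2\sqrt\lambda\le F.\qquad∎$$

### A.5 Pessimistic Policy Optimization

*Proof of (3).* On the same event, $\theta^*\in\mathcal C$. Hence $\langle\theta^*,\mu(\hat\pi)-v\rangle\ge\hat J(\hat\pi)\ge\hat J(\pi^*)$. The set $\mathcal C$ has diameter at most $2F$ in $\|\cdot\|_{\widetilde M}$. With $w=\mu(\pi^*)-v$, it follows that
$$\mathrm{SubOpt}(\hat\pi)\le\langle\theta^*,w\rangle-\hat J(\pi^*)=\max_{\theta\in\mathcal C}\langle\theta^*-\theta,w\rangle\le2F\|w\|_{\widetilde M^{-1}}\le2\sqrt2\,F\|w\|_{M^{-1}},$$
where the last step uses (5). This completes the proof of all the theorems. ∎

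**Remark A.5** (Inexact minimization). Suppose step 1 uses a deterministic solver that returns $\bar\theta\in\Theta_B$ with objective gap at most $\gamma/(2\lambda n^2)$. Strong convexity gives $\|\bar\theta-\hat\theta\|_M\le1/(n\sqrt\lambda)$, so $u_{\mathcal D}$ moves by at most $1/n$. The theorems then hold with $\kappa+2$ in place of $\kappa$ and with $1/(n\sqrt\lambda)$ added to $F$. The added term is at most $\sqrt\lambda$ by (1), so (4) is unchanged.

## B Comparison With the Printed Statements

This appendix is not needed for the proofs above. It concerns the two differences noted after (4).

**Recovering the printed forms.** If $\log(1/\eta)\le d\log(1/\delta)/\epsilon^2$, in particular if $\eta\ge\delta$, the second term of (4) absorbs $\sqrt{\log(1/\eta)/n}$. This gives the printed radius. Next,
$$\|M^{-1/2}w\|_2\le\sqrt{4R^2+\lambda}\;\|M^{-1}w\|_2.$$
So (3) implies the version with exponent $-1$ whenever $\lambda=O(1)$, that is, whenever the privacy term in (4) is bounded.

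**Some restriction is necessary.** Take $d=L=B=1$, $v=0$, one state, and two actions with features $0$ and $1$. Let all $n$ records compare these actions, so that $\Sigma_{\mathcal D}=1$, and let $\theta^*=\pm1$. The two parameters assign each dataset probabilities within a factor $e^n$ of each other. For one of them, any given algorithm therefore chooses the wrong action with probability at least $e^{-n}/2$, and incurs suboptimality $1$.

Now set $\eta=e^{-n}/3$ and $\delta=n^{-2}$. No bound below $1$ can hold with probability $1-\eta$ for both parameters. Yet the printed radius tends to $0$ when $\epsilon=1$ and $n\to\infty$. Likewise, the bound with exponent $-1$ tends to $0$ when $n$ is fixed and $\epsilon\to0$. Neither printed form can therefore hold for all parameter values, whereas (3) and (4) hold throughout the stated range.
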